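# Revision Processes and Strategic Complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that in finite supermodular games with linearly ordered strategies, equilibrium selection by noisy learning does not depend on the timing of revisions, provided that in every period each player revises alone with probability bounded away from zero. The result needs neither a potential nor symmetry. It covers logit, probit and mistakes models, and allows history-dependent timing. Conversely, consider the exact potential games generated by a family of interactions and arbitrary private payoffs. Logit response with independent revisions selects the unique potential maximizer throughout such a class only if the interactions are supermodular for some ordering of the strategies. For three or more players, we also characterize the revision processes that reproduce the asynchronous logit selection in all supermodular games without payoff ties.

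**Keywords:** Learning in games, stochastic stability, revision processes, supermodular games.

**JEL Classification Numbers:** C72, C73, D83.

## 1 Introduction

A stochastic model of learning in games has two ingredients. A choice rule says what a player does when she reconsiders her strategy, and a revision process says who reconsiders in each period. The first can be derived from a theory of individual choice. The second is rarely observed and is usually chosen for convenience, so a prediction that changes with it is of limited use.

The selection results of Kandori, Mailath, and Rob (1993) and Young (1993) are known to depend on the first ingredient (Bergin and Lipman (1996)). Alós-Ferrer and Netzer (2010) showed that fixing a well-founded choice rule does not remove the dependence on the second. If players revise one at a time, the logit-response dynamics of Blume (1993, 1997) selects the potential maximizers of an exact potential game. If they revise independently, it can select another equilibrium. Coucheney, Durand, Gaujal, and Touati (2014), Penna (2015), and Alós-Ferrer and Netzer (2017) give further negative results. This raises the question of which games have a long-run prediction that is independent of timing.

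The available answers are sufficient conditions. Alós-Ferrer and Netzer (2015) give a radius-coradius test, and prove robustness for symmetric supermodular games with two actions. Peski (2010) and Newton (2021) show that conventions satisfying a generalized risk-dominance or asymmetry condition are stable under many rules and timings. Marden and Shamma (2012) recover potential maximization by restricting simultaneous revisions, for instance by making them rare as noise vanishes. Okada and Tercieux (2012) prove selection of local potential maximizers under supermodularity, for one-at-a-time revisions.

In this paper we compare revision processes directly, without first identifying the selected state. Call a process *regular* if every player has a chance of revising alone. There are three sets of results.

First, regular timing is irrelevant under strategic complementarities. Suppose that strategy sets are finite and linearly ordered, and that choice rules are monotone, as the standard rules are in supermodular games. Then a change from one regular process to another alters the frequency of any increasing or decreasing event, and the expected wait for it, by at most a factor that is independent of payoffs and noise (Theorem 1). This remains true if an adversary who observes the history controls the timing most of the time. For logit response, almost every such game has a single stochastically stable equilibrium, common to all regular processes. If there is an exact potential with a unique maximizer, that maximizer is selected (Theorem 2).

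Second, supermodularity is the exact boundary for potential games in the following sense. Take any family of common-interest interactions, and let players with arbitrary private payoffs be linked by them in arbitrary ways. If no ordering of the strategies makes the family supermodular, then in one of these games asynchronous and independent learning select different strict equilibria (Theorem 3). Pure coordination with three strategies is such a family.

Third, we determine how far regularity can be weakened. With three or more players, a revision process reproduces the asynchronous logit selection in all supermodular games without payoff ties if and only if someone can revise alone, and anyone who cannot can revise in a pair with each other player (Theorem 4). An example shows that the restriction to linearly ordered strategies is also needed.

The main proof encloses the dynamics between two chains in which simultaneous revisions are replaced by one-directional sequential ones. Bounding adaptive play by monotone processes goes back at least to Milgrom and Roberts (1990), and Okada and Tercieux (2012) use stochastic orderings to study logit response. Neary (2026) uses one-directional best responses to bound noiseless dynamics under arbitrary timing. Our additional step is that, with noise, both bounding chains spend the same time in every state as asynchronous learning, up to a constant factor. The converse borrows a combinatorial device from Kolmogorov and Živný (2013).

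Section 2 sets up the model. Section 3 contains the invariance results and Section 4 the converse. Section 5 examines the assumptions, and Section 6 concludes. Two technical proofs are in the Appendix.

## 2 The Model

### 2.1 Monotone Choice Rules

Consider a finite game with players $I=\{1,\dots,N\}$, strategy sets $S_i$ and payoffs $u_i$. Elements of $S=\prod_i S_i$ are called states. Unless stated otherwise, each $S_i$ is linearly ordered and $S$ has the product order. A set $U\subseteq S$ is *increasing* if it contains every state above one of its elements, *decreasing* if its complement is increasing, and *monotone* if it is one or the other. The game is *supermodular* if $u_i(b,s_{-i})-u_i(a,s_{-i})$ is nondecreasing in $s_{-i}$ for all $i$ and $a<b$.

A *choice rule* for player $i$ assigns to each state $s$ a full-support distribution $p_i(\cdot\,|\,s)$ on $S_i$.

**Definition 1.** A choice rule is *monotone* if $\sum_{b\ge a}p_i(b\,|\,s)$ is nondecreasing in $s$ for every $a\in S_i$.

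The leading example is logit response,
$$p_i(a\,|\,s)\propto e^{\beta u_i(a,s_{-i})},\qquad \beta>0 .$$
It is monotone in supermodular games, because $p_i(b\,|\,s)/p_i(a\,|\,s)$ is nondecreasing in $s$ for $a<b$.

More generally, let the player maximize $u_i(a,s_{-i})+\zeta_a$, where $\zeta$ has a positive density that does not depend on $s$. In a supermodular game the maximizer is nondecreasing in $s$ for almost every $\zeta$, so the rule is monotone. This includes probit choice.

In the mistakes model, the player chooses uniformly among best replies with probability $1-\varepsilon$, and uniformly from $S_i$ otherwise. This rule is monotone whenever best-reply sets are nondecreasing in the strong set order. The ordinal single-crossing property of Milgrom and Shannon (1994) suffices for that.

### 2.2 Revision Processes and Schedules

In period $t$ the state is $X_t$, and a set $J_t\subseteq I$ is drawn. Its members choose new strategies independently according to $p_i(\cdot\,|\,X_t)$. The other players keep theirs.

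Following Alós-Ferrer and Netzer (2010), a *revision process* draws the sets $J_t$ independently from a distribution $q$. Sets with $q_J>0$ are *revising sets*, and every player must belong to one. Learning is *asynchronous* if the revising sets are the singletons, and *independent* if all sets are revising sets. The process is *regular* if all singletons are revising sets. Each revision process yields an irreducible, aperiodic Markov chain, whose invariant distribution we denote by $\mu_q$.

We also allow more general timing.

**Definition 2.** A *schedule* draws $J_t$ from a distribution that may depend on $t$, on $X_0,\dots,X_t$ and on $J_0,\dots,J_{t-1}$. It is *$\delta$-regular*, for $0<\delta\le 1/N$, if every singleton has probability at least $\delta$ after every history.

The remaining probability $1-N\delta$ can be assigned in any way. Every regular revision process is a $\delta$-regular schedule for some $\delta$.

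### 2.3 Waste

For logit response with revision process $q$, the limit of $\mu_q$ as $\beta\to\infty$ exists. The states in its support are *stochastically stable*.

A *step* from $s$ to $s'\ne s$ uses a revising set $J$ that contains all players whose strategies change. Its *waste* is
$$\sum_{j\in J}\Big(\max_a u_j(a,s_{-j})-u_j(s'_j,s_{-j})\Big).$$
The waste of a path, or of any collection of steps, is the sum over its steps. An *$s$-tree* consists of one step out of each state other than $s$, such that every state is led to $s$. Let $W(s)$ be the least waste of an $s$-tree. By Theorem 1 of Alós-Ferrer and Netzer (2010), the stochastically stable states are exactly the minimizers of $W$.

We record two consequences, which need no order on strategies. The first is a simple case of the radius-coradius argument (Ellison (2000)).

**Lemma 1.** *Consider logit response with any revision process.*

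*(a) If every step out of $x$ has waste at least $c$, and every state has a path to $x$ of waste less than $c$, then $x$ is the only stochastically stable state.*

*(b) Suppose every state has a zero-waste path to $x$ or to $y$. If some path from $y$ to $x$ has waste $c$, and every path from $x$ to $y$ has waste greater than $c$, then $y$ is not stochastically stable.*

*Proof.* (a) Take an optimal $s$-tree with $s\neq x$, and a repetition-free path from $s$ to $x$ of waste less than $c$. Delete the tree's steps out of all states on the path, including $x$, and insert the path. This gives an $x$-tree of smaller waste.

(b) Every $y$-tree contains a path from $x$ to $y$, so $W(y)>c$. Starting with a repetition-free path from $y$ to $x$ of waste at most $c$, we can attach the other states one by one through zero-waste steps. Hence $W(x)\le c$. ∎

## 3 The Irrelevance of Timing

### 3.1 A Comparison Theorem

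Given a schedule, an initial state $x$ and a set $U$, define
$$\Phi_\eta(x,U)=\eta\sum_{t\ge0}(1-\eta)^t\,\mathbb P_x(X_t\in U),\qquad T(x,U)=\mathbb E_x\min\{t\ge 0:X_t\in U\}.$$
The first is the frequency of $U$ over a horizon of about $1/\eta$ periods. The second is the expected wait for $U$.

**Theorem 1.** *Let the strategy sets be finite and linearly ordered, and the choice rules monotone. Consider two $\delta$-regular schedules, the second marked by primes, and put $C=(3/\delta)^{2N|S|}$. For every state $x$, every nonempty monotone set $U$ and every $\eta\in(0,\tfrac12]$,*
$$\Phi_\eta(x,U)\le C\,\Phi'_\eta(x,U)\qquad\text{and}\qquad T(x,U)\le C\,T'(x,U).$$
*If the schedules are revision processes $q$ and $q'$, then also $\mu_q(U)\le C\mu_{q'}(U)$.*

The proof is in Appendix A. The constant is large, but it does not depend on the choice rules or on the horizon. It therefore stays fixed as noise vanishes. For example, if the expected wait until everyone adopts her highest strategy is of order $e^{\beta r}$ under asynchronous logit response, it is of the same order under every $\delta$-regular schedule.

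Consider a family of monotone choice rules indexed by a noise level $\varepsilon$. Say that a schedule *selects* $s^*$ if, for every $x$,
$$\lim_{\varepsilon\to0}\ \liminf_{\eta\to0}\ \Phi_\eta(x,\{s^*\})=1 .$$
The schedule may vary with $\varepsilon$, as long as $\delta$ does not. For a revision process, selection means $\mu_q(s^*)\to1$.

**Corollary 1.** *Under the assumptions of Theorem 1, if one $\delta$-regular schedule selects $s^*$, then all of them do.*

*Proof.* The complement of $\{s^*\}$ is the union of the monotone sets $\{s\not\le s^*\}$ and $\{s\not\ge s^*\}$. Hence $1-\Phi_\eta(x,\{s^*\})\le 2C\,\big(1-\Phi'_\eta(x,\{s^*\})\big)$. ∎

Thus any selection theorem proved for a monotone rule under asynchronous learning also holds under independent learning, and conversely.

### 3.2 Selection by Logit Response

For logit response the common prediction is almost always a single equilibrium.

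**Theorem 2.** *Consider logit response in a finite supermodular game with linearly ordered strategy sets.*

*(i) There are Nash equilibria $\underline s\le\overline s$ which are the least and the greatest stochastically stable state for every regular revision process.*

*(ii) If the game has an exact potential, then $\underline s$ and $\overline s$ are its least and greatest maximizers.*

*(iii) If the payoffs lie outside a certain finite union of hyperplanes, then $\underline s=\overline s$, and this equilibrium is strict.*

*Proof.* (i) Let $\mu^*$ be the limit invariant distribution under asynchronous learning with equal probabilities. Run that dynamics in continuous time. It preserves stochastic dominance, and each jump changes one coordinate and so joins comparable states. By Harris (1977), the distribution $\nu$ of such a chain at any time, started from a fixed state, satisfies
$$\nu(U\cap U')\ge\nu(U)\,\nu(U')\qquad\text{for all increasing }U,U'.$$
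Letting time and then $\beta$ tend to infinity, the same holds for $\mu^*$. By complementation it also holds for decreasing sets. So for any two states in the support of $\mu^*$, the support contains a state above both and a state below both. Being finite, it has a greatest element $\overline s$ and a least element $\underline s$.

Let $q$ be regular. By Theorem 1, a monotone set has positive limit probability under $q$ if and only if it has positive probability under $\mu^*$. Applying this to $\{s\not\le\overline s\}$ and $\{s\ge\overline s\}$ shows that $\overline s$ is the greatest stochastically stable state under $q$.

The distribution $\mu^*$ is invariant for the asynchronous dynamics in which players choose uniformly among best replies. Its support is therefore closed under that dynamics and consists of recurrent states. Let $b$ be player $i$'s greatest best reply to $\overline s_{-i}$. Then $(b,\overline s_{-i})$ is in the support, so $b\le\overline s_i$. By supermodularity, all best replies of $i$ at states $s\le\overline s$ are at most $b$. If $b<\overline s_i$, the dynamics could never return from $(b,\overline s_{-i})$ to $\overline s$, contradicting recurrence. So $\overline s$ is a Nash equilibrium. The arguments for $\underline s$ are symmetric.

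(ii) With an exact potential $\rho$, the asynchronous invariant distribution is proportional to $e^{\beta\rho}$ (Blume (1997)). Hence the support of $\mu^*$ is the set of maximizers of $\rho$.

(iii) Let $W$ refer to asynchronous learning, and regard $W(s)$ as a function of the payoff array $u$, supermodular or not. It is continuous, and at each $u$ it equals one of finitely many linear forms. Exclude the hyperplanes on which two distinct such forms agree, for the same or different $s$. Exclude also those on which a player is indifferent between two strategies against some $s_{-i}$. At any remaining supermodular $u$, all pure equilibria are strict, and the equality $W(\underline s)=W(\overline s)$ persists on a neighborhood of $u$.

Suppose $\underline s\neq\overline s$, and add a small $t>0$ to $u_i(\overline s)$ for every $i$. No waste decreases, and every step out of $\overline s$ gains waste $t$. So $W(\underline s)$ rises by at least $t$.

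The only other steps affected start at states that differ from $\overline s$ in one coordinate. In an optimal $\overline s$-tree these states can be linked directly to $\overline s$, at zero waste before and after the change. So $W(\overline s)$ does not rise, a contradiction. ∎

Supermodular games form a cone with nonempty interior, so (iii) applies to almost all of them.

*Remark 1.* When $\underline s\ne\overline s$, timing can affect the states in between. Let two players with strategies $\{0,1\}$ have the common payoff $-s_1(1-s_2)$. State $(1,0)$ is not stable under asynchronous learning. Under independent learning all four states communicate at zero waste, so it is stable. Penna (2015) has an equivalent example.

## 4 A Converse for Potential Games

### 4.1 Families of Interactions

A single game can be insensitive to timing for trivial reasons, such as dominant strategies. We therefore ask which kinds of interaction guarantee insensitivity, whoever meets whom and whatever the players' private tastes.

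Fix a set of *types*. Each type $\tau$ has its own finite strategy set $S^\tau$, with no given order. An *interaction* is a function $f:S^{\tau_1}\times\dots\times S^{\tau_k}\to\mathbb R$, interpreted as the common payoff of a group of $k$ players. Let $\mathcal F$ be a family of interactions.

An *$\mathcal F$-game* has finitely many players, each with a type and an arbitrary private payoff $h_i(s_i)$. It also has finitely many groups $e$, each a tuple of distinct players with an interaction $f_e\in\mathcal F$ matching their types. Payoffs are
$$u_i(s)=h_i(s_i)+\sum_{e\ni i}f_e(s_e).$$
The function $\rho=\sum_ih_i+\sum_ef_e$ is an exact potential. If $\mathcal F$ consists of one symmetric matrix, this is the usual model of local interaction on a network, with heterogeneous tastes.

Fix all but two arguments of $f$, and suppress them from the notation. The *cross difference* for the pairs $(a,b)$ and $(a',b')$ is
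$$f(b,b')-f(a,b')-f(b,a')+f(a,a').$$

**Definition 3.** The family $\mathcal F$ is *orderable* if the sets $S^\tau$ can be linearly ordered so that all cross differences with $a<b$ and $a'<b'$ are nonnegative.

Coordination with two strategies is orderable. Anti-coordination among players of one type is not. Neither is pure coordination with three or more strategies, where $f$ is positive on the diagonal and zero elsewhere: if $a<b<c$, the pairs $(a,b)$ and $(b,c)$ have cross difference $-f(b,b)$.

### 4.2 A Dichotomy

**Theorem 3.** *For logit response and any family $\mathcal F$, the following are equivalent.*

*(i) $\mathcal F$ is orderable.*

*(ii) In every $\mathcal F$-game with a unique potential maximizer, that state is the only stochastically stable state for every regular revision process.*

*(iii) In every $\mathcal F$-game with a unique potential maximizer, that state is stochastically stable under independent learning.*

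*Moreover, if $\mathcal F$ is not orderable, some $\mathcal F$-game has exactly two pure Nash equilibria, both strict, with the following properties. One is the unique potential maximizer. The other is the only stochastically stable state of every regular revision process in which players 1 and 2 belong to a common revising set.*

A *switch* is an ordered pair $\sigma=(a,b)$ of distinct strategies of one type, and $-\sigma=(b,a)$. Write $\sigma\sim\sigma'$ if some cross difference of some $f\in\mathcal F$ for these two switches is positive. This relation is symmetric, and $\sigma\sim\sigma'$ implies $-\sigma\sim-\sigma'$. A negative cross difference for $\sigma$ and $\sigma'$ means that $\sigma\sim-\sigma'$.

The next lemma adapts the graph of pairs used by Kolmogorov and Živný (2013), in whose work essentially the same boundary separates tractable from NP-hard optimization problems.

**Lemma 2.** *If $\mathcal F$ is not orderable, there are $L\ge1$ and switches with*
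$$\sigma_0\sim\sigma_1\sim\dots\sim\sigma_{L+1}\sim-\sigma_0 .$$

*Proof.* It suffices to find a walk from some $\sigma$ to $-\sigma$ in the graph of $\sim$, since a walk can be lengthened by going back and forth along an edge. Suppose there is none. Then negation pairs each component with a different one. Choose one component from each pair and call its switches *positive*. Every cross difference for two positive switches $\sigma,\sigma'$ is nonnegative, since otherwise $\sigma\sim-\sigma'$ and $-\sigma'$ would be positive.

For $a\in S^\tau$, let $\varphi(a)$ be the vector of all numbers $f(a,b')-f(a,a')$. Here we range over all $f\in\mathcal F$, all positions of type $\tau$ for $a$, all positive switches $(a',b')$ in another position, and all values of the remaining arguments. If $(a,b)$ is positive, then $\varphi(a)\le\varphi(b)$. Any two of these vectors are thus comparable, and we can order $S^\tau$ so that $\varphi$ is nondecreasing.

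Let $a<b$ in this order. Either $(a,b)$ is positive, or $(b,a)$ is positive and $\varphi(a)=\varphi(b)$. In the second case all cross differences involving $(a,b)$ vanish. So all cross differences with $a<b$ and $a'<b'$ are nonnegative, and $\mathcal F$ is orderable, a contradiction. ∎

*Proof of Theorem 3.* If $\mathcal F$ is orderable, every $\mathcal F$-game is supermodular, and (ii) follows from Theorem 2. Clearly (ii) implies (iii). It remains to prove the last assertion, which shows that (iii) implies (i).

*Step 1: Players and groups.* Take the switches from Lemma 2. Create layers $I_0,\dots,I_{L+1}$ of *active* players, with $I_0=\{1\}$, $I_{L+1}=\{2\}$ and $|I_k|=n_k$. Players in $I_k$ have the type of $\sigma_k$. The first and second entries of $\sigma_k$ are their *designated* strategies, labelled 0 and 1.

For $k=1,\dots,L+1$ and each pair of players in $I_{k-1}\times I_k$, form a group using a fixed witness of $\sigma_{k-1}\sim\sigma_k$. Let $\kappa_k>0$ be its cross difference. Form one more group for players 1 and 2, using a witness of $\sigma_{L+1}\sim-\sigma_0$. In the labels 0 and 1, its cross difference is some $-\kappa_0<0$.

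Fill any other positions in these groups with new players. Each has a single designated strategy, namely the value required by the witness. Give every undesignated strategy a private payoff so low that, against any profile, it pays at least 1 less than each designated strategy.

*Step 2: Payoffs.* At a profile of designated strategies, let $m_k$ be the number of players in $I_k$ who play 1. Let $\Delta_v$ be active player $v$'s gain from playing 1 rather than 0. It is an affine function of her neighbors' strategies, with the cross differences as coefficients. We choose its constant term through $h_v$, so that
$$
\begin{aligned}
\Delta_1&=\kappa_1m_1-\kappa_0s_2-\alpha,\\
\Delta_2&=\kappa_{L+1}m_L-\kappa_0s_1-\alpha,\\
\Delta_v&=\kappa_{k+1}m_{k+1}-\kappa_k(n_{k-1}-m_{k-1})-\alpha &&(v\in I_k,\ 1\le k<L),\\
\Delta_v&=c-\kappa_L(n_{L-1}-m_{L-1})-\kappa_{L+1}(1-s_2)&&(v\in I_L).
\end{aligned}
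$$
Choose $n_1,\dots,n_L$ successively, so large that
$$\kappa_1n_1\ge\kappa_0+2,\qquad \kappa_{k+1}n_{k+1}\ge\kappa_kn_{k-1}+2\quad(1\le k<L),\qquad \kappa_{L+1}n_L\ge\kappa_0+2 .$$
Let $n$ be the number of active players outside $I_L$, and choose
$$0<c<\min\{1,\ \kappa_L,\ \kappa_{L+1},\ \kappa_0/n_L\},\qquad 0<\alpha<c/n .$$

*Step 3: Equilibria.* A pure equilibrium uses designated strategies only. All players in $I_L$ have the same nonzero gain, so in equilibrium they act alike. For $0\le k<L$, a player in $I_k$ has gain above 1 if all of $I_{k+1}$ plays 1, and negative gain if all of $I_{k+1}$ plays 0. The same holds for player 2 with respect to $I_L$.

So the only candidates are the states $\mathbf 0$ and $\mathbf 1$, in which all active players choose 0 or all choose 1. Both are strict equilibria, and every deviation from $\mathbf 1$ loses at least $c$. Switching players in the order $1,2,I_1,\dots,I_L$ gives
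$$\rho(\mathbf 1)-\rho(\mathbf 0)=-n\alpha-\kappa_0+cn_L<0 .$$
Since potential maximizers are equilibria, $\mathbf 0$ is the unique maximizer.

*Step 4: Stability.* Let $q$ be regular, with a revising set $J\supseteq\{1,2\}$. Improving best replies by single players raise the potential, so every state has a zero-waste path to $\mathbf 0$ or $\mathbf 1$.

At $\mathbf 0$, let $J$ revise, with players 1 and 2 switching and the others staying. The waste is $2\alpha$. The loss $\kappa_0$ does not appear, because each of the two responds to the other's old strategy. Now switch the members of $I_1,\dots,I_{L-1}$ one at a time, at waste $\alpha$ each, and then those of $I_L$ at no waste. This reaches $\mathbf 1$ with total waste $n\alpha<c$. By Lemma 1(a), $\mathbf 1$ is the only stochastically stable state. ∎

In a non-orderable family, timing alone can thus be used to pick any equilibrium of a suitable game, much as Bergin and Lipman (1996) use the noise.

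**Corollary 2.** *If $\mathcal F$ is not orderable, then for every $m\ge1$ some $\mathcal F$-game has exactly $2^m$ pure equilibria, each of which is selected by logit response under some regular revision process. These processes can be taken arbitrarily close to asynchronous learning.*

*Proof.* Take $m$ disjoint copies of the game above. As revising sets use all singletons and, with arbitrarily small probability, the pairs $\{1,2\}$ of a chosen set of copies. Each copy evolves as a logit-response dynamics with idle periods. Its invariant distribution concentrates on $\mathbf 1$ if the copy was chosen, and on $\mathbf 0$ otherwise. ∎

## 5 The Role of the Assumptions

### 5.1 Irregular Revision Processes

A game has *no payoff ties* if $u_i(a,s_{-i})\ne u_i(b,s_{-i})$ whenever $a\neq b$.

**Definition 4.** A revision process on $I$ is *faithful* if the following holds for every finite supermodular game on $I$ with linearly ordered strategy sets and no payoff ties: whenever asynchronous logit response selects a state, the process selects the same state.

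Regular processes are faithful by Corollary 1. The next result identifies all the others.

**Theorem 4.** *Let $N\ge3$. A revision process is faithful if and only if*

*(F1) some singleton is a revising set, and*

*(F2) for all players $i\ne k$, at least one of $\{i\}$ and $\{i,k\}$ is a revising set.*

In particular, the process in which everyone revises in every period is not faithful.

*Proof.* Sufficiency is proved in Appendix B. For necessity we use games with strategies $\{0,1\}$, described by the gains $\Delta_j$ from playing 1 rather than 0. In both games the gains are nonzero and nondecreasing in the state.

*Suppose (F1) fails.* Let $c=N-\frac12$. Put $\Delta_j=-c$ if all other players play 0, and $\Delta_j=1$ otherwise. An exact potential is given by $\rho(\mathbf 0)=0$ and $\rho(s)=\sum_js_j-1-c<0$ for $s\ne\mathbf 0$. So asynchronous learning selects $\mathbf 0$.

Under the given process, every $s\ne\mathbf 0$ has a zero-waste path to $\mathbf 1$. This is clear if at least two players play 1, since then all best replies are 1. Suppose only $i$ plays 1. Best replies by a nonempty revising set produce at least two such players, unless the set has the form $\{i,j\}$. If all nonempty revising sets have this form, there are two of them, $\{i,j\}$ and $\{i,l\}$, and we use them in succession. It follows also that some path from $\mathbf 0$ to $\mathbf 1$ has waste $c$.

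Every path from $\mathbf 1$ to $\mathbf 0$ has waste at least $N$. To see this, note that choosing 0 wastes 1 unless all the others play 0. If every player's first switch to 0 is wasteful, we are done. If some player's first switch is free, each of the other $N-1$ players made a wasteful switch earlier. In the last step of the path, some player switches from 1 to 0 while at least one other reviser chooses 0. This wastes one more unit. By Lemma 1(b), $\mathbf 0$ is not stochastically stable.

*Suppose (F2) fails for $i$ and $k$.* Let $M=I\setminus\{i,k\}$, $n=N-2$ and $c=n+\frac12$. Every revising set containing $i$ meets $M$. Define the gains as follows:

- For $j\in M$, $\Delta_j=N$ if $s_k=1$, and $\Delta_j=-1$ otherwise.
- $\Delta_i=N$ if all of $M$ plays 1, and $\Delta_i=-N$ otherwise.
- $\Delta_k=c$ if all other players play 1, and $\Delta_k=-N$ otherwise.

Every step out of $\mathbf 1$ wastes at least $c$. Under asynchronous learning, $\mathbf 1$ is reached from any state with waste at most $n$, by moving the members of $M$, then $i$, then $k$. By Lemma 1(a), asynchronous learning selects $\mathbf 1$.

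Under the given process, every $s\ne\mathbf 1$ has a zero-waste path to $\mathbf 0$. Let $E$ be the set of states in which $k$ and some member of $M$ play 0. In $E$ all best replies are 0, so it suffices to reach $E$. Player $k$'s best reply is 0 if $s_k=1$ and $s\neq\mathbf 1$. So we may assume that $s_k=0$ and that all of $M$ plays 1.

Let a revising set $J\ni i$ best respond. If $k\notin J$ or $s_i=0$, the result lies in $E$. Otherwise $i$ and $k$ now play 1, while $J\cap M$ plays 0. After a second round by $J$, players $i$ and $k$ play 0 and all of $M$ plays 1. A third round leads to $E$. Letting $k$ deviate at $\mathbf 1$, we also obtain a path from $\mathbf 1$ to $\mathbf 0$ of waste $c$.

Finally, every path from $\mathbf 0$ to $\mathbf 1$ has waste at least $n+1$. We may assume that it contains no choice of waste $N$. Let $t$ be the step at which $k$ first switches to 1. All other players play 1 just before $t$, and each earlier choice of 1 by a member of $M$ wastes 1. Player $i$ switched to 1 at a step $t'<t$, so all $n$ members of $M$ chose 1 before $t'$. Some $j\in M$ revises at $t'$. Her last revision before $t$ is therefore at $t'$ or later, and is another choice of 1. By Lemma 1(b), $\mathbf 1$ is not stochastically stable. ∎

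### 5.2 Multidimensional Strategies

Supermodular games are often defined with lattices as strategy sets. Corollary 1 does not extend to them.

**Example 1.** Players $i=1,2,3$ choose $(a_i,b_i)\in\{0,1\}^2$, and player 4 chooses $z\in\{0,1\}$. With $\{i,j,k\}=\{1,2,3\}$, let
$$u_i=a_i(6z-1)+5b_i(2a_ja_k+2z-1),\qquad u_4=z\left(\tfrac{17}{2}\,b_1b_2b_3-5\right).$$
Each payoff is supermodular in all seven coordinates. Consider logit response. Best replies by players 1, 2 and 3, one at a time, lead to $\mathbf 0$ if $z=0$ and to $\mathbf 1$ if $z=1$. The cheapest step out of $\mathbf 1$ is a switch by player 4, with waste $7/2$.

Under independent learning, the first three players can leave $\mathbf 0$ by setting $a_i=1$ together, at waste 3. They can then set $b_i=1$ together at no waste, and player 4 follows. By Lemma 1(a), $\mathbf 1$ is selected.

Under asynchronous learning, take a path from $\mathbf 0$ to $\mathbf 1$ of waste less than 5. When player 4 first switches, all $b_i$ equal 1. Number the other players in the order of their last revisions before that step. At each of these revisions the player sets $b_i=1$, which requires $a_j=a_k=1$. So players 2 and 3 chose $a=1$ before player 1's last revision, and players 1 and 2 chose $a=1$ at their last revisions. The waste is at least 4. By Lemma 1(b), $\mathbf 1$ is not stochastically stable.

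## 6 Conclusions

The examples of Alós-Ferrer and Netzer (2010) showed that a selection result has to be checked against the specification of revision opportunities. In supermodular games with linearly ordered strategies and monotone choice rules, one check is enough: whatever is selected under one regular specification is selected under all. Among the classes of potential games considered in Section 4, no others give this guarantee for logit response.

The constant in Theorem 1 grows with the state space, so our results concern vanishing noise in a fixed population. They do not address growing populations at a fixed noise level. The converse concerns potential games, and a corresponding classification of interactions without a potential remains open.

## A Proof of Theorem 1

We first enclose an arbitrary schedule between two Markov chains. We then compare each of them with asynchronous learning.

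Let $K_i$ be the transition matrix on $S$ when player $i$ revises alone. Let $K_i^+$ be the matrix when she draws from $p_i(\cdot\,|\,s)$ but adopts the draw only if it exceeds $s_i$. Define $K_i^-$ in the same way for lower draws. Off the diagonal, each entry of $K_i^\pm$ is either zero or equal to that of $K_i$. Put
$$A=\frac1N\sum_iK_i,\qquad Z^\pm=\delta\sum_iK_i+(1-N\delta)\,K_1^\pm K_2^\pm\cdots K_N^\pm .$$

**Lemma 3.** *Let $X$ follow a $\delta$-regular schedule from $x$. It can be coupled with Markov chains $Y^\pm$, with matrices $Z^\pm$ and initial state $x$, so that $Y^-_t\le X_t\le Y^+_t$ for all $t$.*

*Proof.* Let $F_i(s,\cdot)$ be the quantile function of $p_i(\cdot\,|\,s)$. By monotonicity, $F_i(s,\xi)$ is nondecreasing in $s$. In each period draw, independently, uniform variables $\xi_1,\dots,\xi_N$ on $(0,1)$ and an index $\iota$. The index equals each $i\in I$ with probability $\delta$, and 0 otherwise.

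If $\iota=i$, each of the three processes replaces its $i$th coordinate by $F_i(\cdot,\xi_i)$, evaluated at its own state. This preserves the order.

If $\iota=0$, subtract $\delta$ from the probability of each singleton in the schedule's current distribution, and renormalize. Draw $J_t$ from the result, independently of the $\xi_j$. Each $j\in J_t$ adopts $F_j(X_t,\xi_j)$. Thus $X$ has the required law.

In this case, update $Y^+$ by setting $y^0=Y_t^+$ and, for $j=1,\dots,N$, obtaining $y^j$ from $y^{j-1}$ by changing coordinate $j$ to
$$\max\{y_j^{j-1},\,F_j(y^{j-1},\xi_j)\}.$$
Let $Y^+_{t+1}=y^N$. Since $y^{j-1}\ge Y_t^+\ge X_t$, the new coordinate $j$ is at least $X_{t,j}$ and at least $F_j(X_t,\xi_j)$. So $Y_{t+1}^+\ge X_{t+1}$. For $Y^-$, use minima. ∎

Now let either $V=S$ and $\eta\in(0,\frac12]$, or let $V$ be the complement of a nonempty monotone set and $\eta=0$. Fix $x\in V$, and let $e_x$ be the unit row vector at $x$. For a matrix $P$, write $P_V$ for its restriction to $V\times V$, and define
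$$g_P=e_x\sum_{t\ge0}(1-\eta)^t(P_V)^t .$$
This vector is finite for $P=A$ and $P=Z^\pm$, since these chains are irreducible.

**Lemma 4.** *Let $D=(3/\delta)^{N|S|}$. Then $D^{-1}g_A(s)\le g_{Z^\pm}(s)\le D\,g_A(s)$ for every $s\in V$.*

*Proof.* We treat $Z^+$; the other case is identical. Write $g=g_{Z^+}$, $\theta=1-\eta$ and $H_i=(K_i^+)_V$.

We use two properties of $V$. First, it contains the top or the bottom state, and each of its elements can be joined to that state within $V$ by changing one coordinate at a time. By full support, $g$ is positive on $V$. Second, $V$ contains every state lying between two of its elements. A monotone sequence that starts and ends in $V$ therefore stays in $V$, and so
$$Z^+_V=\delta\sum_i(K_i)_V+(1-N\delta)\,H_1\cdots H_N .$$

*Step 1: Intermediate states.* We have
$$g=e_x+\theta\,gZ_V^+ . \tag{1}$$
Hence $g(K_i)_V\le g/(\theta\delta)\le(2/\delta)g$. Also $H_i\le\mathrm{Id}+(K_i)_V$ entrywise. Setting $g^0=g$ and $g^i=g^{i-1}H_i$, induction gives
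$$0\le g^i\le(1+2/\delta)^i\,g. \tag{2}$$

*Step 2: An equation with unilateral moves only.* By telescoping,
$$g(Z_V^+-\mathrm{Id})=\delta\sum_ig\big((K_i)_V-\mathrm{Id}\big)+(1-N\delta)\sum_ig^{i-1}(H_i-\mathrm{Id}). \tag{3}$$
For $s\in V$, and $s'\in S$ differing from $s$ exactly in coordinate $i$, define
$$r(s,s')=\theta\left[\delta K_i(s,s')+(1-N\delta)\frac{g^{i-1}(s)}{g(s)}K_i^+(s,s')\right].$$
Let $r(s,s')=0$ for all other pairs, including $s'=s$. The rows of $K_i$ and $K_i^+$ sum to one over $S$, so (1) and (3) yield
$$g(s)\Big[\eta+\sum_{s'\in S}r(s,s')\Big]=e_x(s)+\sum_{s'\in V}g(s')\,r(s',s)\qquad(s\in V). \tag{4}$$
The vector $g_A$ satisfies the same equations with rates $r_A(s,s')=\theta K_i(s,s')/N$ on the same pairs. By (2),
$$a\,r_A\le r\le b\,r_A,\qquad\text{where } a=N\delta\le1\le b=N(1+2/\delta)^{N-1}.$$

*Step 3: Trees.* Define a continuous-time chain on $V\cup\{\partial\}$, where $\partial$ is a new state. It has rates $r$ within $V$, rate $\eta+\sum_{s'\notin V}r(s,s')$ from $s$ to $\partial$, and rate 1 from $\partial$ to $x$. This chain is irreducible. Extend $g$ by $g(\partial)=1$. Then (4) is the balance equation at $s$, and summing over $s$ gives the balance equation at $\partial$. So $g$ is an invariant measure.

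By the tree formula (Freidlin and Wentzell (1998, Ch. 6, Lemma 3.1)), $g(s)=w(s)/w(\partial)$. Here $w(s)$ is the sum, over spanning trees directed to $s$, of the product of the rates on the edges. The same formula with $r_A$ gives $g_A$.

Each tree has $|V|$ edges, and corresponding positive rates have ratio in $[a,b]$. Hence $g(s)/g_A(s)$ lies between $(a/b)^{|V|}$ and $(b/a)^{|V|}$. Finally, $b/a\le(3/\delta)^N$. ∎

*Proof of Theorem 1.* Let $U$ be nonempty and monotone. By Lemma 3, each of $\Phi_\eta(x,U)$ and $T(x,U)$ lies between its values for $Z^-$ and $Z^+$.

For a Markov chain $P$, the first quantity equals $\eta\sum_{s\in U}g_P(s)$ with $V=S$. The second is zero if $x\in U$. Otherwise it equals $\sum_{s\in V}g_P(s)$ with $V=S\setminus U$ and $\eta=0$.

By Lemma 4, under any $\delta$-regular schedule both quantities are within a factor $D$ of their values for $A$. Two such schedules thus differ by a factor of at most $D^2=C$. For a revision process, $\Phi_\eta(x,U)\to\mu_q(U)$ as $\eta\to0$, which gives the last claim. ∎

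## B Proof of Sufficiency in Theorem 4

Assume (F1) and (F2), and let $\{1\}$ be a revising set. Fix a supermodular game with no payoff ties in which asynchronous logit response selects $s^*$. Let $\ell=|S|$. Let $\Omega$ be the set of sequences $\omega=(i_1,\dots,i_\ell)$ of players such that $i_\ell=1$, and $i_t\neq i_{t+1}$ whenever $i_t\neq1$. Write $K_\omega=K_{i_1}\cdots K_{i_\ell}$.

*Step 1: Simulating unilateral revisions.* Given $\omega$, let $J_t=\{i_t\}$ if this is a revising set, and $J_t=\{i_t,i_{t+1}\}$ otherwise. By (F2) these are revising sets. We claim that using them in order has transition matrix $K_\omega$.

Compare this with the process in which only $i_t$ revises at step $t$, and give $i_t$ the same uniform variable in both. A logit choice does not depend on the player's own current strategy. By induction, the two states after step $t$ agree except possibly in coordinate $i_{t+1}$, and they agree entirely if $J_t$ is a singleton. Since $J_\ell=\{1\}$, the claim follows.

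*Step 2: Bounding chains.* Let $P$ be the transition matrix under $q$. By Step 1, for some $\gamma>0$ independent of $\beta$,
$$P^\ell=\gamma\sum_{\omega\in\Omega} K_\omega+(1-\gamma|\Omega|)\,Q,$$
where $Q$ is a mixture over sequences of $\ell$ revising sets. Define
$$\hat Z^\pm=\gamma\sum_{\omega\in\Omega} K_\omega+(1-\gamma|\Omega|)\,(K_1^\pm\cdots K_N^\pm)^\ell .$$
These chains are irreducible and aperiodic. Couple them with $P^\ell$ as in Lemma 3, using common uniform variables for $K_\omega$, and one sweep for each revising set in $Q$. Their invariant distributions $\nu^\pm$ then satisfy
$$\mu_q(\{s\not\le s^*\})\le\nu^+(\{s\not\le s^*\}),\qquad \mu_q(\{s\not\ge s^*\})\le\nu^-(\{s\not\ge s^*\}).$$
It suffices to show that $\nu^\pm(s^*)\to1$ as $\beta\to\infty$.

*Step 3: Their stable states.* Each positive entry of $A$ or $\hat Z^\pm$ is asymptotic to a positive constant times $e^{-\beta R}$, for some *resistance* $R\ge0$. For a step of $A$, the resistance is its waste. By Young (1993, Theorem 4), the stochastically stable states of such a chain are determined by the recurrent classes of its limit and the least resistances of paths between them. We show that these data agree for the three chains.

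Every transition of $\hat Z^\pm$ is composed of unilateral steps and stays. Its resistance is therefore at least the least waste of an asynchronous path with the same endpoints.

Equality holds if the transition ends at a Nash equilibrium. Indeed, take a least-waste asynchronous path with as few steps as possible. It has fewer than $\ell$ steps. No player moves twice in a row, since the first of two such moves could be omitted. Appending revisions in which player 1 keeps her equilibrium strategy gives a sequence in $\Omega$, with no additional resistance.

Finally, every state has a zero-waste asynchronous path to an equilibrium, by a standard argument (see, for example, Neary (2026)). Let players move up to their best replies for as long as any wishes to, and then let players move down to their best replies. By supermodularity, nobody wishes to move up during the second phase.

Since the game has no payoff ties, its pure equilibria are strict, and hence absorbing in all three limit chains. So the recurrent classes of each limit chain are the individual pure equilibria, and the least resistances between them coincide. Therefore $\hat Z^+$ and $\hat Z^-$ both select $s^*$. ∎
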